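# The Second-Order Price of Privacy in Adaptive Twenty Questions Estimation with Binary Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy-resolution tradeoff posed by Sun and Zhou (2026). A questioner locates a target in $[0,1)$ from noisy yes/no answers, while an eavesdropper who sees the queries must do no better than guessing at scale $1/L$. For binary symmetric noise and a fixed excess-resolution probability, we determine the least mean number of queries to second order, uniformly over all privacy levels $L$, in two cases. If the noise does not depend on the query, privacy costs only $O(1)$ queries, even when the queries must be independent of the target. If a query of size $x$ has crossover probability $p+\Theta(x^\gamma)$, with $p>0$, $\gamma\ge1$ and all crossover probabilities bounded away from $1/2$, privacy has an unavoidable price. With $N$ queries on average, the optimal resolution worsens by a factor $N^{1/\gamma}$, up to powers of $\log N$, as $L$ crosses an explicit threshold. The main construction confirms an estimate at the optimal speed without revealing anything about it.

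## I. Introduction

In the game of Rényi [1] and Ulam [2], a questioner estimates an unknown target by asking an unreliable oracle whether it lies in chosen sets. Adaptivity helps in two ways. First, when large queries are noisier, the questioner can concentrate on a small region and approach the capacity $C$ of the least noisy channel [3], [4]. Second, a tentative estimate can be confirmed by asking about it directly [5]. For query-independent noise and $N$ queries on average, confirmation improves the achievable second-order term from $-\log N$ [6] to $-(C/\widetilde C)\log N$ [7], where $\widetilde C$ is the largest divergence between two output distributions. Yavas [8] recently proved that this coefficient is optimal.

Both uses of adaptivity appear to expose the target to anyone who watches the queries. This concern was raised by Tsitsiklis, Xu and Xu [9] and developed in [10], [11] for comparison queries. Sun and Zhou [12] formulated it for arbitrary query sets and query-dependent noise. They proposed to find the private part of the target non-adaptively and the rest by cloned adaptive queries. They also argued that hiding the target completely forces non-adaptive querying, and they left converse bounds open. Their first stage passes its estimate to the oracle for confirmation. If this step is posed as a query, the eavesdropper can read the estimate from it, so a private means of confirmation is still needed.

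We determine the second-order tradeoff at every privacy level, for binary symmetric noise and a fixed excess-resolution probability. For query-independent noise, a procedure whose queries are exactly independent of the target comes within $O(1)$ queries of the best non-private procedure (Theorem 1). Thus complete privacy is compatible with the full benefit of confirmation. For noise that grows like a power $\gamma\ge1$ of the query size, we prove that high privacy forces an additional second-order cost, and we give a matching procedure (Theorem 2). In the numerical example of [12], the optimal first-order rate is about twice the rate given there, and high privacy changes the second-order term from $-0.209\log N$ to $-1.209\log N$.

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown. We write $H_{\rm b}$ for binary entropy, $x^\pm=\max\{\pm x,0\}$, and $\mathrm{frac}(x)$ for the fractional part. The symbol $|\cdot|$ denotes the Lebesgue measure of a query, the size of a finite set, or the Hamming weight of a vector. Bits are added modulo 2. Positive constants $c,c_1,\dots$ and the constants in $O(\cdot)$ depend only on the channel and on $\varepsilon$, never on $L$.

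### A. Twenty Questions with an Eavesdropper

The target is $S\in[0,1)$. At time $t$ the questioner chooses a measurable set $\mathcal A_t\subseteq[0,1)$ using earlier responses and private randomness $U$. The response is $Y_t=\mathbf 1\{S\in\mathcal A_t\}+Z_t$, where $Z_t\sim\mathrm{Bern}(h(|\mathcal A_t|))$ given $S$, $U$ and the past. At a stopping time $\tau$ the questioner outputs $\hat S$. The eavesdropper knows the procedure and sees the *transcript* $\mathcal A^\tau=(\mathcal A_1,\dots,\mathcal A_\tau)$, including its length.

We assume $p:=h(0)>0$ and $\bar p:=\sup h<1/2$, together with one of the following conditions.

- **(H0)** $h\equiv p$.
- **(Hγ)** For some $\gamma\ge1$, $c_1x^\gamma\le h(x)-p\le c_2x^\gamma$ for all $x\in[0,1]$.

Put
$$q=1-p,\quad \theta=1-2p,\quad \Lambda=\log\frac qp,\quad C=\log2-H_{\rm b}(p),\quad \widetilde C=\theta\Lambda .$$

### B. Private Query Procedures

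**Definition 1** (after [12]). Let $L\ge1$ be an integer. An $(N,L,\delta,\varepsilon)$-private query procedure satisfies $\mathbb E[\tau]\le N$ and $\Pr\{|\hat S-S|>\delta\}\le\varepsilon$ under every prior density. Moreover, for uniform $S$, every estimate $\tilde S$ computed from $\mathcal A^\tau$ satisfies
$$\Pr\Big\{|\tilde S-S|\le\frac{2i-1}{2L}\Big\}\le\frac{2i-1}{L},\qquad i=1,\dots,\lceil L/2\rceil. \tag{1}$$

In [12], condition (1) is written with a supremum over priors. A constant guess violates that version under a concentrated prior, so we use the uniform prior, as in the Bayesian model of [11]. Our converse uses only the case $i=1$. Our procedures have a stronger, prior-free property:

**(P)** The law of $\mathcal A^\tau$ given $S=s$ depends on $s$ only through $\mathrm{frac}(Ls)$.

Under (P) and the uniform prior, the eavesdropper's posterior has period $1/L$, which gives (1). A procedure is *perfectly private* if the law of $\mathcal A^\tau$ does not depend on $s$ at all.

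Let $N^*(\delta,L,\varepsilon)$ and $\delta^*(N,L,\varepsilon)$ be the infima of $N$ and of $\delta$ for which an $(N,L,\delta,\varepsilon)$-private procedure exists. Throughout, $M=\lceil1/\delta\rceil$.

## III. Main Results

### A. Preliminaries

In this subsection and the next, the target is a vector $w\in\mathbb F_2^k$ with $k$ large, and the crossover probability is $p$. Each query asks for a parity $\langle a,w\rangle$ or its complement. Posteriors are computed for a uniform target $W$. The *bias* of a parity $f$ is the posterior mean of $(-1)^f$. For $z\in\mathbb F_2^n$, let
$$\imath(z)=\log\big(2^np^{|z|}q^{n-|z|}\big).$$

*1) Loss.* The *loss* of a query is $\log2$ minus the entropy of its response given the observed past. For a parity of bias $\beta$, the loss lies in $[0,\theta^2\beta^2]$. If $\rho$ is the posterior at a bounded stopping time $\tau_1$, the chain rule gives
$$\mathbb E[-\log\rho(W)]=k\log2-C\,\mathbb E[\tau_1]+\mathbb E[\text{total loss up to }\tau_1]. \tag{2}$$

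*2) Weak queries.* A *weak query of order $\ell$* on a parity $f$ takes target bits $v_1,\dots,v_{\ell-1}$ that occur neither in $f$ nor in any earlier query. It asks for each $v_i$ and then for $f+v_1+\dots+v_{\ell-1}$. The first $\ell-1$ responses are uniform and independent of the past, the noise and the other target bits. The sum of all $\ell$ responses is $f$ plus a noise bit of bias $\theta^\ell$. For the other target bits, a weak query is therefore one observation of $f$ with this noise. If $f$ has bias $\beta$, its total loss is at most $\theta^{2\ell}\beta^2$.

### B. A Perfectly Private Query Procedure

The procedure, denoted $\mathsf P_k$, first becomes very confident about many target bits, called *flags*, at almost no loss. A few of these confident beliefs will be wrong. Once it has a candidate for $w$, it asks again about flags on which the candidate contradicts those beliefs. These queries separate the candidate from almost all competitors, yet the choice of flags depends only on the noise and on the questioner's randomness.

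Let $\eta=k^{-1/13}$ and $B=\lceil\eta^{-2}\rceil$. Choose $\ell$ so that $\mu:=\theta^\ell\in(\theta\eta^2,\eta^2]$.

**Stage 1 (preparing flags).** Take $B$ disjoint blocks of $\lfloor k/(2B)\rfloor$ bits from the second half of $w$. In each block, one bit $u$ is the flag and the others are spare. Repeat the following cycle while the bias $\alpha$ of $u$ satisfies $|\alpha|<1-2\eta$.

- (a) Take an unused spare bit $v$, and make a weak query of order $\ell$ on $u+v$.
- (b) While the bias $\beta$ of $v$ satisfies $\mu^2<|\beta|<2\mu$, make a weak query of order $2\ell$ on $v$.
- (c) If $|\beta|\le\mu^2$, ask for $v$.

Weak queries use spare bits of the same block. A block that runs out of bits is abandoned; otherwise its flag becomes *ready*. A ready flag is *surprising* for $w'\in\mathbb F_2^k$ if $w'$ gives it the value that is less likely at the end of Stage 1.

Step (b) keeps the loss small. It waits until $v$ is almost unbiased while remaining correlated with $u$.

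**Stage 2 (nomination and confirmation).** Let $\rho$ be the posterior after Stage 1. The *stream* is a sequence of independent uniform parity queries $a_1,a_2,\dots$ with responses $y_1,y_2,\dots$. After $t$ stream queries, the *score* of $w'$ is
$$\log\rho(w')+\imath\big((y_i+\langle a_i,w'\rangle)_{i\le t}\big).$$
Let $d=\lceil\Lambda^{-1}\log(1/\eta)\rceil$. In round $r=0,1,\dots$ do the following.

1. Continue the stream until the largest score is at least $r$. Nominate a maximizer $\hat w$, breaking ties uniformly at random.
2. Select the first 13 flags that are surprising for $\hat w$. If there are fewer, give up.
3. Start a counter at $0$. In leg $i=1,\dots,13$, ask repeatedly for the $i$th selected flag. Add $1$ if the response agrees with $\hat w$, and subtract $1$ otherwise. The leg is passed when the counter reaches $i\cdot d$.
4. If the counter ever reaches $-1$, reject $\hat w$ and start the next round. If all legs are passed, output $\hat w$.

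The procedure also gives up after $\lceil\log^2k\rceil$ rounds or $k^2$ queries in Stage 2.

**Privacy.** Replace $w$ by $w+e$ while keeping the queries and the noise. The posterior and the scores are translated by $e$, and biases change at most in sign. By induction on time, the two runs can be coupled to have the same noise, stream, decisions and queries, with nominees that differ by $e$. Hence $\mathsf P_k$ is perfectly private, and its mean length and error probability are the same for every $w$. This is the usual translation invariance of linear codes. It persists if Stage 1 is preceded by fixed parity queries.

### C. A Private Procedure for Query-Dependent Noise

Assume (Hγ). To make its queries small, the questioner first learns some low-order digits of $S$, which may be disclosed. Let $m=\lceil\gamma^{-1}\log_2\log M\rceil$.

- If $L\le M$, let $K$ be the least multiple of $L$ with $K2^m\ge M$, and put $\Phi(s)=\lfloor2^m\mathrm{frac}(Ks)\rfloor$.
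- If $L>M$, let $K=M$ and $\Phi(s)=\lfloor2^m\mathrm{frac}(Ls)\rfloor$.

We call $\Phi=\Phi(S)$ the *phase*. It is a function of $\mathrm{frac}(LS)$, and its level sets have measure $2^{-m}$. The pair $(\lfloor KS\rfloor,\Phi)$ determines $S$ within $\delta$. Put
$$k=\lceil\log_2K\rceil+1,\qquad n=\lceil\log^4k\rceil,\qquad p'=p+c_2/\log M .$$
The index $\lfloor KS\rfloor$ is encoded as a vector $w\in\mathbb F_2^k$, and the procedure runs as follows.

1. Find an estimate $\hat\Phi$ with error probability at most $2/n$. Queries about $w$ are then intersected with $\{s:\Phi(s)=\hat\Phi\}$.
2. Ask $n$ fixed *opening* parity queries about $w$.
3. If more than $(1+2p')n/4$ responses equal $1$, continue with $\mathsf P_k$, including the opening responses in $\rho$. Otherwise *restart*: estimate the phase afresh with error probability at most $2/k$, and run a fresh copy of $\mathsf P_k$.

The check in step 3 confirms the phase while the questioner is already learning $w$, which avoids paying for confirmation twice. It leaks a very small amount about $w$. A corrective mode, entered with probability $k^{-2}$, cancels this leak exactly. Appendix B specifies the phase search, the encoding, the opening and the corrective mode.

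### D. Results and Discussions

Fix $\varepsilon\in(0,1)$ and define
$$D_N=\frac{CN}{1-\varepsilon}-\frac{C}{\widetilde C}\log N .$$

**Theorem 1.** *Assume (H0). As $\delta\to0$, uniformly in $L\ge1$,*
$$\frac{N^*(\delta,L,\varepsilon)}{1-\varepsilon}=\frac{\log M}{C}+\frac{\log\log M}{\widetilde C}+O(1),$$
*and the upper bound is attained by a perfectly private procedure. Equivalently, $-\log\delta^*(N,L,\varepsilon)=D_N+O(1)$.*

Without privacy, the upper bound follows from [13], as noted in [7]. The corresponding coding converse is proved in [8] with remainder $o(\log N)$. The new content of Theorem 1 is that perfect privacy changes the optimal resolution by at most a constant factor.

**Theorem 2.** *Assume (Hγ), and let*
$$\Delta=\Big(\frac1\gamma\log\log M-\Big(\log\frac ML\Big)^+\Big)^+ .$$
*As $\delta\to0$, uniformly in $L\ge1$,*
$$-O(1)\le\frac{N^*(\delta,L,\varepsilon)}{1-\varepsilon}-\frac{\log M+\Delta}{C}-\frac{\log\log M}{\widetilde C}\le O(\log\log\log M).$$
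*The upper bound is attained by a procedure with property (P).*

The upper bounds are proved in Appendices A and B, and both lower bounds in Appendix C.

The term $\Delta$ is the price of privacy, and it has a simple interpretation. Using queries of size $x$ throughout loses about $Nx^\gamma$ nats to the extra noise. A visible region of size $x$ that contains the target must be spread over all $L$ cells, so locating the target's cell within it reveals $\log(L/x)$ nats to the questioner. The best compromise is $x\asymp N^{-1/\gamma}$. When $LN^{1/\gamma}>M$, the questioner must therefore learn digits beyond the requested resolution.

**Corollary 1.** *Assume (Hγ), and let $L_N=e^{D_N}N^{-1/\gamma}$. There is a constant $c$ such that, as $N\to\infty$,*
$$-\log\delta^*(N,L,\varepsilon)=\begin{cases}D_N+O(\log\log N),&L\le L_N(\log N)^{-c},\\[2pt] D_N-\gamma^{-1}\log N+O(\log\log N),&L\ge cL_N.\end{cases}$$

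*Proof.* By Theorem 2, only resolutions with $\log M=\Theta(N)$ matter. For these,
$$\log M+\Delta=\max\{\log M,\ \log\min(L,M)+\gamma^{-1}\log N\}+O(1).$$
Achievability requires this quantity to be at most $D_N+O(1)$. It suffices that it be at most $D_N-c'\log\log N$ for a large constant $c'$. Solving for $\log M$ in the two ranges of $L$ gives the claim. ∎

The example of [12] is $h(x)=0.1+0.3x$. Here $\gamma=1$, $C\approx0.368$ and $C/\widetilde C\approx0.209$, whereas the capacity term in [12, Theorem 2] is about $0.18$. So the first-order term is about $0.368N/(1-\varepsilon)$ at every privacy level. The coefficient of $\log N$ moves from $-0.209$ to $-1.209$ at the threshold $L_N$.

## IV. Conclusion

For binary symmetric noise and fixed $\varepsilon$, confirmation can be made perfectly private at bounded cost. Under (Hγ), shrinking the queries cannot: at high privacy it costs a factor $N^{1/\gamma+o(1)}$ in resolution. The constructions are asymptotic and are not tuned for short lengths. It remains open whether the remainder in Theorem 2 can be made $O(1)$, and whether the results extend to asymmetric channels.

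## Appendix

### A. Proof of the Upper Bound in Theorem 1

The estimates in Lemmas 1–3 are uniform for $p$ in a compact subset of $(0,1/2)$.

**Lemma 1.** *For large $k$, each block of Stage 1 has expected total loss $O(\eta^2)$, and its flag becomes ready with probability at least $1/2$. The less likely value of a ready flag has posterior probability in $(\eta/2,\eta]$.*

*Proof.* First suppose that the block has unlimited spare bits, and consider a cycle starting with bias $\alpha$.

Since $u+v$ is uniform and independent of $u$, step (a) has no loss. Afterwards $u$ and $u+v$ are independent, with biases $\alpha$ and $\pm\mu$. Hence $v$ has bias $\beta_0=\pm\mu\alpha$, and under the posterior
$$\mathbb E[(-1)^u\mid v]=\alpha+b\big((-1)^v-\beta_0\big),\qquad |b|=\frac{\mu(1-\alpha^2)}{1-\mu^2\alpha^2}.$$
Steps (b) and (c) observe only $v$, so they preserve the law of $u$ given $v$. The biases $\alpha',\beta'$ at the end of the cycle therefore satisfy
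$$\alpha'-\alpha=b(\beta'-\beta_0). \tag{3}$$

Each weak query in step (b) replaces $\beta$ by $(\beta\pm\mu^2)/(1\pm\mu^2\beta)$. This moves $\beta$ by between $\mu^2/2$ and $2\mu^2$. It preserves the sign, because $|\beta|>\mu^2$. Thus $|\beta|$ is a martingale that starts at most at $\mu$ and stays below $3\mu$. Optional stopping, applied to this martingale and its square, shows that step (c) asks for $v$ with probability at least $1/2$, and that step (b) makes at most $36\mu^{-2}$ weak queries on average.

Each of these weak queries loses at most $4\mu^6$, and step (c) loses at most $\mu^4$. So a cycle has expected loss $O(\mu^4)$ and uses $O(\ell\mu^{-2})$ spare bits on average.

If $v$ is asked for, then $|\beta'-\beta_0|\ge\theta/2$ for large $k$. Also $|b|\ge\mu(1-|\alpha|)\ge2\mu\eta$. By (3),
$$\mathbb E[(\alpha'-\alpha)^2\mid\text{past}]\ge\tfrac12(\theta\mu\eta)^2 .$$
Since $\alpha$ is a martingale in $[-1,1]$, the expected number of cycles is at most $2(\theta\mu\eta)^{-2}$. The expected total loss is then $O(\mu^2\eta^{-2})=O(\eta^2)$, and the expected number of spare bits used is $O(\eta^{-10}\log(1/\eta))$.

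The actual block has $\Theta(\eta^{-11})$ bits. By Markov's inequality it is abandoned with probability at most $1/2$, and abandoning it only reduces the loss. Finally, (3) gives $|\alpha'-\alpha|\le2|b|\le(1-|\alpha|)/2$. Hence a ready flag has $1-|\alpha|\in(\eta,2\eta]$. ∎

**Lemma 2.** *For every $w$, the procedure $\mathsf P_k$ fails with probability $O(1/k)$, always asks $O(k^2)$ queries, and has mean length at most $N_k+O(1)$, where*
$$N_k=\frac{k\log2}{C}+\frac{\log k}{\widetilde C}.$$
*The same bounds hold if Stage 1 is preceded by at most $k$ fixed parity queries on the first half of $w$ with expected total loss at most 3. These queries are counted in the length and included in $\rho$.*

*Proof.* Stage 1 asks at most two queries per spare bit, which together with the cap on Stage 2 gives the bound $O(k^2)$. For the other claims, take $W$ uniform and first ignore the two caps on Stage 2. Regard the stream as an infinite sequence with its own noise, separate from the noise in the confirmation tests.

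*False nominees.* For $w'\ne W$, the bits $y_i+\langle a_i,w'\rangle$ are independent and uniform. The exponential of the score of $w'$ is thus a nonnegative martingale started at $\rho(w')$. By the maximal inequality,
$$\Pr\{\text{round } r\text{ nominates }w'\mid\text{Stage 1},W\}\le e^{-r}\rho(w'). \tag{4}$$
Let $W'$ be drawn from $\rho$, independently of $W$ given Stage 1. Since $\sum_re^{-r}<2$, the expected sum of any nonnegative test cost over all false nominees is at most twice the expected cost of testing $W'$.

The blocks are independent under $\rho$. Given Stage 1 and $W'$, the target therefore agrees with $W'$ on each selected flag independently, with probability at most $\eta$. On a flag where they differ, the counter has negative drift, and the leg is passed with probability at most $(p/q)^d\le\eta$. So a false nominee is output with probability at most $2(2\eta)^{13}=O(1/k)$.

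Every leg has mean length at most $(13d+1)/\theta$. If $W$ and $W'$ differ on the first flag, the first leg has mean length at most $1/\theta$. The probability that they agree on it, or that its leg is passed, is at most $2\eta$. Hence all tests of false nominees together take $O(1+\eta d)=O(1)$ queries on average.

*True nominees.* When $\hat w=W$, the counter has drift $\theta$ and reaches $-1$ with probability at most $p/q$. By Wald's identity, the mean length of such a test is at most $13d/\theta$ times its acceptance probability. At most one test accepts. So all these tests together have mean length at most
$$13d/\theta=(\log k)/\widetilde C+O(1).$$

*Too few flags.* By Lemma 1, each block independently yields a flag that is surprising for $W$ with probability at least $\eta/4$. Fewer than 13 blocks do so with probability $O(e^{-c/\eta})$. The same holds for $W'$, and hence for false nominees.

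*The stream.* Let $R$ be the index of the last round. If $R\ge2r$, then either some round from $r$ on has a false nominee, or rounds $r,\dots,2r-1$ all reject $W$. By (4),
$$\Pr\{R\ge2r\}\le2e^{-r}+(p/q)^r, \tag{5}$$
so $\mathbb E[R]=O(1)$.

A stream query is asked only when all scores are below the current round index. Thus the score of $W$ never exceeds $R+\log2$ during the run. This score starts at $\log\rho(W)$ and has independent increments of mean $C$. The number $\tau_2$ of stream queries is a stopping time once we condition on $W$, Stage 1, the test noise and the tie-breaking randomness. Wald's identity gives
$$C\,\mathbb E[\tau_2]\le\mathbb E[-\log\rho(W)]+O(1).$$
The expected loss before Stage 2 is at most $3+O(B\eta^2)=O(1)$. By (2), the queries before Stage 2 and the stream together number at most $(k\log2)/C+O(1)$ on average.

Adding the tests proves the length bound. By (5) and Markov's inequality, the two caps add $O(1/k)$ to the failure probability. ∎

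For Theorem 1, let $w$ be the first $k=\lceil\log_2M\rceil$ binary digits of $S$, and let $c/k$ bound the failure probability of $\mathsf P_k$. As in [6], stop at time zero with probability $\varepsilon-c/k$, and otherwise run $\mathsf P_k$. This procedure is perfectly private. For every target it has error probability at most $\varepsilon$ and mean length at most $(1-\varepsilon)N_k+O(1)$. ∎

### B. Proof of the Upper Bound in Theorem 2

The questioner knows $h(|\mathcal A_t|)$. By flipping responses at random, it can raise the crossover probability to any prescribed larger value below $1/2$. Queries about $w$ have size at most $2^{-m}$, so we may take their crossover probability to be exactly $p'$. Since $k=\Theta(\log M)$, we have $p'-p=O(1/k)$. Replacing $p$ by $p'$ therefore changes $N_k$ by $O(1)$.

If queries are intersected with a set that misses $S$, every true answer is $0$. For uncomplemented parities, these are the answers of the zero vector. So length bounds and transcript laws that hold for every target vector remain valid in that case.

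*1) Finding the phase.* To learn $b$ bits, ask uniform random parities until some candidate has information density at least $\log(2^b/\zeta)$, as in [6]. The argument for (4) bounds the error probability by $\zeta$. Wald's identity bounds the mean length by $\log(2^{b+1}/\zeta)$ divided by the capacity.

Apply this to the first $\lceil\log_2m\rceil$ bits of $\Phi$ at crossover probability $\bar p$. Then apply it to the remaining bits inside the level set found. That set has measure at most $1/m$, so crossover probability $p+c_2/m$ is available. The resulting search has error probability at most $2\zeta$ and mean length at most
$$\frac{m\log2}{C}+O\Big(\log\frac m\zeta\Big). \tag{6}$$
The joint law of its transcript and output depends on $S$ only through $\Phi$. We use $\zeta=1/n$ in step 1 and $\zeta=1/k$ in a restart.

*2) The opening.* We need queries that have bounded loss and also allow unbiased estimation of any function of the bits they involve. The following lemma will be applied with $p'$ in place of $p$.

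**Lemma 3.** *For large $n$, let $k_0=\lceil(nC+n^{2/3})/\log2\rceil$ and let $Z$ consist of $n$ independent $\mathrm{Bern}(p)$ bits. There is an affine map $x:\mathbb F_2^{k_0}\to\mathbb F_2^n$ with the following properties.*

1. *At least half of all $u\in\mathbb F_2^{k_0}$ satisfy $|x(u)|\ge n/2$.*
2. *Asking for the $n$ coordinates of $x(u)$ has expected total loss at most 3.*
3. *There is a linear map $f\mapsto g$, from real functions on $\mathbb F_2^{k_0}$ to real functions on $\mathbb F_2^n$, such that $\mathbb E[g(x(u)+Z)]=f(u)$ for all $u$ and $\|g\|_\infty\le e^{o(n)}\|f\|_\infty$.*

*Proof.* Let $G$ be a uniform $n\times k_0$ binary matrix and take $x(u)=Gu$. The expected total loss equals $\mathbb E_Z\log\sum_u2^{-k_0}e^{\imath(Z+Gu)}$. We use the standard soft-covering calculation (cf. [14]). By Jensen's and Hoeffding's inequalities, the average of this loss over $G$ is at most
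$$\mathbb E\log\big(1+2^{-k_0}e^{\imath(Z)}\big)\le\log2+n\Pr\{\imath(Z)>k_0\log2\}\le1 .$$

Let $\mathcal Z=\{z:\imath(z)\ge nC+2n^{2/3}\}$ and $a=\Pr\{Z\in\mathcal Z\}$. The set $\mathcal Z$ is the Hamming ball of radius $np-2n^{2/3}/\Lambda$, so a single binomial term gives $a\ge e^{-O(n^{1/3})}$. Moreover,
$$\mathbb E_G\sum_{u\ne0}\Pr\{Z+Gu\in\mathcal Z\}\le2^{k_0-n}|\mathcal Z|\le2ae^{-n^{2/3}} .$$
By Markov's inequality, some $G$ has loss at most 3 and makes this sum at most $a/4$. Fix such a $G$. Complementing all coordinates if necessary gives property 1 and affects neither bound.

Decode $y$ to $u$ if $u$ is the only vector with $y+x(u)\in\mathcal Z$, and declare an erasure otherwise. Let $\Gamma(u,u')$ be the probability that $x(u)+Z$ is decoded to $u'$. In each row of $\Gamma$, the diagonal entry is at least $3a/4$ and the other entries sum to at most $a/4$. Hence $\Gamma$ is invertible and $\|\Gamma^{-1}f\|_\infty\le(2/a)\|f\|_\infty$. Set $g(y)=(\Gamma^{-1}f)(u')$ if $y$ is decoded to $u'$, and $g(y)=0$ on erasure. This gives property 3. ∎

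Call $u$ *admissible* if $|x(u)|\ge n/2$. At least $2^{k-1}\ge K$ vectors in $\mathbb F_2^k$ have an admissible prefix of length $k_0$. Encode $\lfloor KS\rfloor$ injectively as such a vector $w$, and denote its prefix by $u$. The opening asks for the coordinates of $x(u)$.

If $\hat\Phi=\Phi$, the opening responses have mean weight at least $n/2$. Otherwise their mean weight is $p'n$. By Hoeffding's inequality, the check in step 3 errs with probability at most $e^{-cn}$ in either case.

*3) Exact privacy.* Let $\omega$ consist of the parity queries of Stage 1 and the infinite list $a_1,a_2,\dots$ of stream parities. A *schedule* records, for each round of Stage 2, the number of stream queries, the selected flags and the lengths of the legs. Let $\mathcal T$ contain all such lists that respect the two caps, together with a symbol $\perp$ for a restart. Then
$$|\mathcal T|\le e^{O(\log^3k)}=e^{o(n)} .$$
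Given $\hat\Phi$, the queries after the opening are determined by $\omega$ and an element $T\in\mathcal T$, apart from those in a restart.

Suppose that $\hat\Phi=\Phi$. Consider the run with the check omitted, and let $T^0$ be its schedule and $Z$ its opening noise. By translation invariance, the law of $(Z,\omega,T^0)$ does not depend on $w$. Also, $\omega$ is independent of $Z$, since Stage 1 involves other bits and fresh noise. The actual run has $T=\perp$ if $x(u)+Z$ fails the check, and $T=T^0$ otherwise.

Let $P(\cdot|\omega)$ be the conditional law of $T^0$. The conditional law of $T$ depends on $w$ only through $u$, and we denote it by $P_u(\cdot|\omega)$. For admissible $u$,
$$|P_u(t|\omega)-P(t|\omega)|\le e^{-cn}.$$

Put $\lambda=k^{-2}$. Define
$$f_{t,\omega}(u)=\frac{1-\lambda}{\lambda}\big(P(t|\omega)-P_u(t|\omega)\big)$$
for admissible $u$, and $f_{t,\omega}(u)=0$ otherwise. Let $g_{t,\omega}$ be the function given by Lemma 3. Linearity gives $\sum_tg_{t,\omega}=0$. For large $k$,
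$$\|g_{t,\omega}\|_\infty\le k^2e^{-cn+o(n)}\le1/|\mathcal T| .$$
Thus $t\mapsto1/|\mathcal T|+g_{t,\omega}(y)$ is a probability distribution for every $y$.

With probability $\lambda$, by a private coin, the questioner uses the following **corrective mode** in place of step 3. After receiving the opening responses $y$, it draws $\omega$ independently from its law and draws $T$ from this distribution. If $T=\perp$, it restarts. Otherwise it asks the queries prescribed by $(\omega,T)$ and gives up.

With the two modes mixed, the conditional probability of $T=t$ given $\omega$ is
$$(1-\lambda)P_u(t|\omega)+\lambda\Big(\frac1{|\mathcal T|}+f_{t,\omega}(u)\Big)=(1-\lambda)P(t|\omega)+\frac\lambda{|\mathcal T|},$$
which does not depend on $w$. Mixing in a uniform output is a familiar device in differential privacy. Here the signed term $g_{t,\omega}$ makes the laws exactly equal.

If $\hat\Phi\ne\Phi$, all responses between step 1 and a restart are pure noise, so they reveal nothing about $w$. The law of the transcript of a restart depends only on $\Phi$. Hence the law of the whole transcript depends on $S$ only through $\Phi$, and (P) holds.

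*4) Error probability and mean length.* The corrective mode contributes at most $k^{-2}$ to the error probability and $O(1)$ to the mean length. Errors of the check contribute $O(e^{-cn})$ and $O(k^2e^{-cn})$, respectively. Together with Lemma 2 and the choice of $\zeta$ in a restart, this gives total error probability $O(1/k)$.

By (6), step 1 takes at most $(m\log2)/C+O(\log\log k)$ queries on average. If $\hat\Phi=\Phi$, the rest takes at most $N_k+O(1)$, by Lemmas 2 and 3. If $\hat\Phi\ne\Phi$, it takes at most $N_k+n+O(\log k)$, and this case has probability at most $2/n$. For every target, the mean length is therefore at most
$$\frac{(k+m)\log2}{C}+\frac{\log k}{\widetilde C}+O(\log\log k).$$
The choice of $K$ and $m$ gives
$$K2^m\le2\max\{M,\min(L,M)(\log M)^{1/\gamma}\}=2Me^\Delta .$$
So $(k+m)\log2\le\log M+\Delta+O(1)$. Stopping at time zero with probability $\varepsilon-O(1/k)$ preserves (P) and completes the proof. ∎

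### C. Proof of the Lower Bounds in Theorems 1 and 2

**Proposition 1.** *Let $K\le1/\delta$ be a large integer. Every $(N,L,\delta,\varepsilon)$-private procedure satisfies*
$$\frac N{1-\varepsilon}\ge\frac{\log K+\kappa\log\log K}{C}+\frac{\log\log K}{\widetilde C}-O(1)$$
*with $\kappa=0$. If (Hγ) holds and $K\le L$, the same bound holds with $\kappa=1/\gamma$.*

Taking $K=\lfloor1/\delta\rfloor$ and $\kappa=0$ gives the lower bound in Theorem 1, and in Theorem 2 when $\Delta=0$. When $\Delta>0$, take $K=\min(L,\lfloor1/\delta\rfloor)$ and $\kappa=1/\gamma$. Then $\log\log K=\log\log M+O(1)$, and the lower bound in Theorem 2 follows.

To prove the proposition, we divide the run into a search part and a confirmation part, following [15], [16]. The eavesdropper we use is related to the proportional-sampling adversary of [10].

*1) Set-up.* Let $S$ be uniform, and continue the procedure with empty queries after $\tau$. Put $\mathcal F_t=\sigma(U,Y^t)$ and $\mathcal G_t=\sigma(S,U,Y^t)$. Divide $[0,1)$ into equal half-open cells $I_1,\dots,I_K$, and let $I_J$ contain $S$. Define
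$$\pi_t(j)=\Pr\{|J-j|\le2\mid\mathcal F_t\},\qquad\sigma_j=\inf\{t:\pi_t(j)\ge1/2\},\qquad\nu=\min(\sigma_J,\tau).$$
Then $\nu$ is a $\mathcal G$-stopping time. Call $j$ a *leader* if $\sigma_j<\infty$, and rank the leaders by $\sigma_j$, breaking ties by index. Each $\pi_t(j)$ is a martingale with $\pi_0(j)\le5/K$. By the maximal inequality, the number $R$ of leaders satisfies $\mathbb E[R]\le10$.

A response multiplies the posterior density by at most $e^\Lambda$. In this appendix let $n=\lfloor\log K/(2\Lambda)\rfloor$. Up to time $n$ the posterior density is at most $\sqrt K$, so every $\sigma_j$ exceeds $n$. Define
$$\mathcal E_1=\{\tau>n,\ |\hat S-S|\le1/K\},\qquad\mathcal E_0=\{\tau>n,\ |\hat S-S|>1/K\}.$$
On both events $\nu>n$. The density bound also gives
$$\Pr(\mathcal E_1)\ge1-\varepsilon-2/\sqrt K. \tag{7}$$

*2) The use of privacy.* Let
$$\psi(s)=\frac1n\sum_{t\le n}\mathbf 1\{s\in\mathcal A_t\},\qquad\psi_j=\int_{I_j}\psi,\qquad\bar x=\sum_j\psi_j,\qquad\Xi=\frac{K\psi_J}{\bar x}.$$
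Ratios with zero denominator are taken to be $0$. The function $\psi$ is determined by the transcript, and $\bar x$ is the average size of the first $n$ queries. A cell is covered by $\lceil L/K\rceil$ intervals of length $1/L$. So if $K\le L$, condition (1) with $i=1$ gives
$$\mathbb E[\Xi]\le K\,\mathbb E\max_j\Pr\{J=j\mid\mathcal A^\tau\}\le\frac{K\lceil L/K\rceil}{L}\le2. \tag{8}$$

*3) Queries before $\nu$.* Let $Q$ be the law under which the responses are fair independent bits, independent of $(S,U)$. Under $Q$, all quantities above are the same functions of $(S,U,Y^\infty)$. Let $\imath_t$ be the log-likelihood ratio of the true law to $Q$ on $\mathcal G_t$. Its increments are bounded and have conditional means $\log2-H_{\rm b}(h(|\mathcal A_t|))$. Optional stopping gives $\mathbb E[\imath_\nu]\le C\,\mathbb E[\nu]$. Under (Hγ), each mean is at most $C-c_3|\mathcal A_t|^\gamma$, and convexity gives the stronger bound
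$$\mathbb E[\imath_\nu]\le C\,\mathbb E[\nu]-c_3\,\mathbb E\big[n\bar x^\gamma\mathbf 1_{\mathcal E_1}\big]. \tag{9}$$

Put $\xi=(1/2-\bar p)/3$ and $\mathcal B=\{\sum_{t\le n}Y_t\le(\bar p+2\xi)n\}$, so that $Q(\mathcal B)\le e^{-cn}$. Let $\mathcal D=\{\sigma_J\le\tau\}\cup\mathcal E_1$. Let $r$ be the rank of $J$ if $\sigma_J\le\tau$, and let $r=1$ otherwise. The random variable
$$F=1+e^{\imath_\nu}+\frac{\mathbf 1_{\mathcal D}}{r^2}\Big(K+Kn\mathbf 1_{\mathcal B}+\frac{\psi(S)}{\psi_J}\Big)$$
is $\mathcal G_\nu$-measurable.

Under $Q$, condition on $(U,Y^\infty)$, so that $S$ is still uniform. For each $i$, the event $\mathcal D\cap\{r=i,\ \nu<\infty\}$ confines $S$ to at most four cells: the $i$th leader and three cells near $\hat S$. The bracket in $F$ integrates to at most $2+n\mathbf 1_{\mathcal B}$ over one cell. Changing measure, we obtain
$$\mathbb E[Fe^{-\imath_\nu}]\le2+4\big(2+nQ(\mathcal B)\big)\sum_{i\ge1}i^{-2}=O(1).$$
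By Jensen's inequality,
$$\mathbb E[\imath_\nu]\ge\mathbb E[\log F]-O(1). \tag{10}$$

The drift of $\imath_t$ is at least $\log2-H_{\rm b}(\bar p)>0$. By Azuma's inequality, outside an event of probability $O(e^{-cn})$ we have both
$$\imath_t\ge c_4n\ \text{ for all }t\ge n,\qquad\sum_{t\le n}Z_t\le(\bar p+\xi)n .$$
Outside that event, $\log F\ge c_4n$ on $\mathcal E_0$, and $\log F\ge\log K-2\log r$ on $\mathcal E_1$.

For $\kappa=1/\gamma$ we improve the last bound. The bound on $\sum Z_t$ implies that either $\mathcal B$ occurs or $\psi(S)\ge\xi$. In the second case $\psi_J>0$ almost surely, because this holds under $Q$ and the two laws are equivalent on $\mathcal G_n$. So the bracket in $F$ is at least $Kn$ in the first case and at least $K\xi/(\bar x\,\Xi)$ in the second. We have $\log\Xi\le\Xi$ and
$$\log\frac1{\bar x}=\frac1\gamma\log n-\frac1\gamma\log(n\bar x^\gamma)\ge\frac1\gamma\log n-c_3n\bar x^\gamma-O(1).$$
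Since $\gamma\ge1$, both cases give, on $\mathcal E_1$,
$$\log F\ge\log K+\frac1\gamma\log n-c_3n\bar x^\gamma-\Xi-2\log r-O(1).$$

Now take expectations, using $\log F\ge0$ everywhere, $\mathbb E[\log r]\le\mathbb E[R]\le10$, and (8). The exceptional event costs $O(ne^{-cn})$. The term in $\bar x$ cancels against (9). For either value of $\kappa$, (10) yields
$$C\,\mathbb E[\nu]\ge\Pr(\mathcal E_1)(\log K+\kappa\log n)+c_4n\Pr(\mathcal E_0)-O(1). \tag{11}$$

*4) Queries after $\nu$.* Let $V_t=\log\frac{\pi_t(J)}{1-\pi_t(J)}$. Given $\mathcal G_{t-1}$, its increment is $\log(P_1(Y_t)/P_0(Y_t))$, where $P_0$, $P_1$ and the true law $P$ of $Y_t$ are Bernoulli with parameters in $[p,q]$. So the increment is at most $\Lambda$ in absolute value, and its mean is $D(P\|P_0)-D(P\|P_1)\le\widetilde C$.

On $\{\sigma_J\le\tau\}$ we have $V_\nu\le\Lambda$, and otherwise $\nu=\tau$. Also, $V_\tau>0$ implies $\sigma_J\le\tau$. Optional stopping gives
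$$\widetilde C\,\mathbb E[\tau-\nu]\ge\mathbb E[V_\tau^+]-\mathbb E\big[V_\tau^-\mathbf 1\{\sigma_J\le\tau\}\big]-\Lambda .$$
Since $\Pr\{J=j\mid\mathcal F_\tau\}\le\pi_\tau(j)$, the middle expectation is at most
$$\mathbb E\sum_{j:\,\sigma_j\le\tau}\pi_\tau(j)\log\frac1{\pi_\tau(j)}\le\mathbb E[R]\le10 .$$

Let $\phi=\Pr\{|\hat S-S|>1/K\mid\mathcal F_\tau\}$. On $\mathcal E_1$, every point within $1/K$ of $\hat S$ lies in a cell $I_j$ with $|j-J|\le2$. Hence $1-\pi_\tau(J)\le\phi$ there. With $c_5=c_4\widetilde C/C$, it follows that on $\mathcal E_1$,
$$V_\tau^+\ge\log\frac1\phi-\log2\ge\log(c_5n)-c_5n\phi-\log2 .$$
Furthermore, $\mathbb E[\phi\mathbf 1_{\mathcal E_1}]\le\mathbb E[\phi\mathbf 1\{\tau>n\}]=\Pr(\mathcal E_0)$. Therefore
$$\widetilde C\,\mathbb E[\tau-\nu]\ge\Pr(\mathcal E_1)\log n-c_5n\Pr(\mathcal E_0)-O(1). \tag{12}$$

Divide (11) by $C$ and (12) by $\widetilde C$, and add. The terms in $\Pr(\mathcal E_0)$ cancel. The proposition follows from (7) and $\log n=\log\log K+O(1)$. ∎
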